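# Learning Global and Personalized Models under Random Latencies: How Much Can an Asynchronous Cloud Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning, each of $N$ cloud servers needs a random time to hear back from its edge devices. Wu et al. used order statistics to show that waiting only for the first servers shortens a round, and left open what this does to the training time. We answer this question for convex local costs, arbitrarily heterogeneous data and arbitrary light-tailed latency laws, which may differ between servers. The minimax runtime is the iteration count of Nesterov's method multiplied by an explicit *effective latency*, up to a factor $O(\sqrt{\log N})$ and the cost of logarithmically many synchronous rounds. The lower bound holds for all randomized algorithms. The upper bound is attained by an accelerated scheme that uses responses on all time scales at once. The gain over a synchronous cloud is governed by the lower tail of the latency and can be polynomial in $N$. It is of order at least $\sqrt{N\log N}$ for exponential latencies. For Weibull latencies of shape $\zeta>1$ the effective latency is $\Theta(N^{-1/(\zeta+1)})$, and rounds that collect a fixed number of responses fall polynomially short of it.

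## 1 Introduction

Federated learning trains models on data that stay on edge devices. Two features make it slow:

- the data differ from one device to another, so no device can be ignored;
- the time needed to obtain an update is random and varies widely.

Wu, Scaglione, Wai, Karakoc, Hreinsson and Ma [1] treat both features in one framework. Servers $n\in\mathcal V=\{1,\dots,N\}$ serve sets $\mathcal Q_n$ of devices, and a quadratic penalty ties the personalized models $x_i$ to a global model $z$:
$$
\min_{z\in\mathcal X,\ \{x_i\}}\ \frac1N\sum_{n\in\mathcal V}\sum_{i\in\mathcal Q_n}\Big(g_i(x_i)+\frac{\gamma_i}{2}\|x_i-z\|^2\Big).\tag{1}
$$
Their scheme, FedBCD, has a Sync-cloud protocol, which waits for all servers, and an Async-cloud protocol, which aggregates the first $B=\beta N$. For Weibull latencies of shape $\zeta$, they find that a round becomes shorter by a factor of order $(\log N)^{1/\zeta}$. They also point out that shorter rounds make less progress, so that some $\beta$ should be best. Two questions remain.

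(i) *What does asynchrony gain in training time?* The convergence theorem of [1] counts rounds, and its latency analysis times a single round. Neither says how fast (1) can be solved.

(ii) *Is it enough to tune $\beta$?* Early responses are fresh but represent few users. Late responses represent everyone but are stale.

### 1.1 Contributions

- We define two explicit functionals of the latency laws, $\delta\le\bar\delta\le\delta\sqrt{1+\ln N}$. They measure how long a coalition of servers takes to produce one fresh response.
- We give a scheme whose runtime has leading term $\bar\delta\sqrt{LR^2/\varepsilon}$ on convex problems and $\bar\delta\sqrt\kappa\log(\kappa/\varepsilon)$ on strongly convex ones (Theorem 1). No similarity between the users' data is assumed.
- We prove the corresponding lower bounds, with $\delta$, for every randomized algorithm (Theorem 2).
- For a common law $F(t)\asymp t^\zeta$ near zero, the bounds match up to constants whenever $\zeta\ne1$. For $\zeta>1$, the answer to question (ii) is negative in the round model used for the latency analysis of [1] (Section 5).

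### 1.2 Related Work

The reduction of (1) to Moreau envelopes is used in [2], and optimal synchronous methods for penalty-based personalization are given in [3]. With heterogeneous data, $\Omega(\sqrt\kappa)$ synchronous rounds are necessary [4].

Minimax runtimes have mostly been studied for computation times that are fixed before the objective is chosen [5, 6, 7]. For heterogeneous convex problems with a smooth average, the optimal bounds in [7] charge the slowest worker's time for every accelerated iteration. Heterogeneous delay bounds on graphs are treated in [8].

For random times, Dutta et al. [9] study error–runtime trade-offs of SGD, and Maranjyan et al. [10] use timeouts. Begunov and Tyurin [11] show that synchronous SGD is within logarithmic factors of optimal in many regimes with sub-exponential times. These results concern workers that sample a common distribution. Asynchronous accelerated variance reduction has been analyzed under bounded delays [12]. We know of no earlier characterization of the accelerated runtime with private data and random latencies.

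Our scheme draws on several known ideas: negative momentum [13], restarted linear coupling [14], nested variance reduction [15], the coupled-sum estimator of Rhee and Glynn [16], accelerated gradient sliding [17], and the mixture of proximal centers of Zhang and Jaillet [18]. We add two ingredients. The first is negative momentum on every time scale. The second is a release rule that keeps the importance weights bounded although busy servers cannot be sampled. The lower bound combines the split chain of [4] and the flattened, randomly rotated links of [19] with a count of fast jobs.

## 2 Problem Statement

Let each $g_i$ be closed, proper and convex; it may include a constraint on $x_i$. The exact block update of device $i$ is $x_i(z)=\arg\min_x g_i(x)+\frac{\gamma_i}2\|x-z\|^2$. Eliminating the personalized models turns (1) into
$$
\min_{z\in\mathcal X}\ f(z)=\frac1N\sum_{n\in\mathcal V}f_n(z),\qquad \nabla f_n(z)=\sum_{i\in\mathcal Q_n}\gamma_i\,(z-x_i(z)).\tag{2}
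$$
Each $f_n$ is convex and $L$-smooth on $\mathbb R^d$, where $L=\max_n\sum_{i\in\mathcal Q_n}\gamma_i$. Conversely, every convex $L$-smooth function arises in this way from one device with $\gamma_i=L$ [20, Theorem 18.15]. The maps $x_i(\cdot)$ are nonexpansive, so guarantees for $z$ pass to the personalized models.

**Latency model.** A coordinator may start a *job* on any idle server at any time.

- A job of server $n$ evaluates $(f_n,\nabla f_n)$ at up to $Q$ points of $\mathcal X$. The points may depend on everything known when the job starts and on the job's earlier answers. The number $Q$ is arbitrary but independent of $d$.
- The answers arrive after a latency $\tau>0$ with distribution function $F_n$ and mean $m_n$. All latencies are independent, and the functions are fixed before they are drawn.
- A running job cannot be cancelled or given new information.
- The coordinator knows the laws $F_n$, may randomize, and computes for free.

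Put $m=\max_n m_n$. A *tail constant* is a number $\psi\ge1$ with $\mathbb E_{\tau\sim F_n}\exp(\tau/(\psi m_n))\le2$ for all $n$.

**Effective latency.** Let $\nu_n(t)=tF_n(t)/m_n$. This is the long-run number of jobs of latency at most $t$ that server $n$ completes per period of length $t$ when it works nonstop. For a nonempty coalition $A\subseteq\mathcal V$ and for $1\le r\le N$, define
$$
T_A=\min\Big\{t:\sum_{n\in A}\nu_n(t)\ge1\Big\},\qquad \theta_r=\max_{|A|=r}T_A .
$$
Then $\theta_1\ge\dots\ge\theta_N>0$. Our two functionals are
$$
\delta=\max_r\ \theta_r\sqrt{\frac rN},\qquad \bar\delta=\Big(\frac1N\sum_{r=1}^N\theta_r^2\Big)^{1/2}.\tag{3}
$$
Monotonicity gives $\delta\le\bar\delta$, and $\theta_r^2/N\le\delta^2/r$ gives $\bar\delta\le\delta\sqrt{1+\ln N}$.

**Remark 1.** Latency is attached to a job and not to each evaluation, as is appropriate when device availability and communication dominate. Our jobs contain only logarithmically many points. If a job with $Q$ points took time $Q\tau$, the upper bounds would grow by that logarithm.

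## 3 Multiscale Federated Block Coordinate Descent

The scheme, MS-FedBCD, runs in stages. We describe one stage. It starts from $z_0\in\mathcal X$ with a synchronous round that computes every $\nabla f_n(z_0)$. Time is then counted in slots of length $\bar\delta$, and the global model is updated at each time $k=1,\dots,K$.

**Levels and classes.** For $j\ge0$, put $t_j=2^j\bar\delta$ and $\ell_j=2^{j+2}$. Let $j_*$ be the least $j$ with $t_j\ge2\theta_1$. Define the nonincreasing sequence
$$
r_{-1}=N,\qquad r_j=\begin{cases}\min\{r:\theta_r\le t_j\},&0\le j<j_*,\\[2pt] \exp\big(-(2^{j-j_*}-1)/(60\psi)\big),&j\ge j_*.\end{cases}
$$
Server $n$ is *slow at level* $j<j_*$ if $\nu_n(t_j)<1/r_j$. Its *class* $c(n)$ is one more than the last level at which it is slow, or $0$ if there is no such level.

The stage length is $K=2\ell_J$ for some $J\ge j_*$. Set
$$
w_j=\frac{\ell_jr_{j-1}}N,\qquad S=\sum_{j=0}^J\ell_jw_j,\qquad \lambda=\frac K{6S},\qquad \alpha=\frac{360\psi L}{\lambda}.
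$$
Class $c$ uses the momentum weights
$$
h^c_{c+1}=\frac{\lambda}{\ell_{c+1}}\sum_{j=0}^{c+1}\ell_jw_j,\qquad h^c_j=\lambda w_j\quad(c+1<j\le J),\qquad h^c=\sum_{j=c+1}^Jh^c_j .
$$

**Query points.** Let $s_j(k)=\ell_j(\lceil k/\ell_j\rceil-2)$. Then $\ell_j<k-s_j(k)\le2\ell_j$, so $s_j(k)$ decreases with $j$. For a sequence $v$, let $(M_jv)_k$ be the average of the $\ell_j$ consecutive terms ending at index $s_j(k)$.

Each class has an auxiliary sequence $u^c$, and $u^c_k=z_k=z_0$ for $k\le0$. The query points of class $c$ at step $k$ are
$$
y^{c,j}_k=(M_ju^c)_k\quad(c<j\le J),\qquad y_k^{c,c}=\frac{(M_cz)_k+\sum_{j>c}h^c_jy^{c,j}_k}{1+h^c}.\tag{4}
$$
The point $y^{c,j}_k$ is constant on blocks of $\ell_j$ steps and is known at time $s_j(k)$. It equals $z_0$ if $s_j(k)\le0$, which always holds for $j=J$.

### 3.1 Async-Cloud Protocol with Delayed Release

Put $b_n=1+\psi m_n/\bar\delta$.

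- At each integer time $s$ at which server $n$ is idle, it starts a job with probability $1/(30b_n)$.
- The job evaluates $\nabla f_n$ at every point $y_k^{c(n),j}$ with $s_j(k)\le s<k$. There are at most two such points per level.
- A job of latency $\tau$ has *length* $a=\lceil\tau/\bar\delta\rceil$. The server is idle again at time $s+a$, but the job is *released* to the update rule only at time $s+2a$.

Let $\mathcal G_k$ be the $\sigma$-field generated by the triples $(n,s,a)$ of the jobs released by time $k$. Let $\chi_n(s,k)$ indicate that some job of server $n$ started at time $s$ or later is released by time $k$. For $s\le0$, set $\chi_n(s,k)=1$.

### 3.2 Update on the Coordinator

Write $\chi_{n,j,k}=\chi_n(s_j(k),k)$ and $q_{n,j,k}=\Pr(\chi_{n,j,k}=1\mid\mathcal G_{k-1})$. These probabilities depend only on the latency laws and on the released record of server $n$. With $c=c(n)$, the coordinator forms
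$$
G_{n,k}=\nabla f_n(z_0)+\sum_{j=c}^{J-1}\frac{\chi_{n,j,k}}{q_{n,j,k}}\Big(\nabla f_n(y_k^{c,j})-\nabla f_n(y_k^{c,j+1})\Big).\tag{5}
$$
If $\chi_{n,j,k}=1$, both gradients in the $j$th term are available. The coordinator then sets
$$
z_k=\arg\min_{z\in\mathcal X}\ \Big\langle\frac1N\sum_nG_{n,k},z\Big\rangle+\frac\alpha2\sum_{j=0}^Jw_j\|z-(M_jz)_k\|^2,\tag{6}
$$
$$
u^c_k=\frac{z_k+\sum_{j>c}h^c_jy_k^{c,j}}{1+h^c}\quad\text{for every class }c.\tag{7}
$$
In (6), the centers $(M_jz)_k$ are averages of past iterates, so the update is a single projection.

> **Algorithm 1: one stage of MS-FedBCD**
> 1. Compute every $\nabla f_n(z_0)$ in a synchronous round, then start the protocol of Section 3.1.
> 2. At each time $k=1,\dots,K$, apply (5)–(7) and publish the points (4) that have become known.
> 3. Let the running jobs finish, and output $\hat z=\frac14z_0+\frac3{4K}\sum_{k=1}^Kz_k$.

The full scheme takes one synchronous projected gradient step from $z_{\rm init}\in\mathcal X$, with stepsize $1/L$. It then runs stages, each from the previous output.

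**Remark 2.** Holding back a finished job serves a purpose. A server that has just completed a long job is known to have nothing fresh to offer, so its importance weight in (5) would be huge or infinite. Once the job's length has elapsed a second time, the server may again have a fresh response on every scale that this job does not already cover. Lemma 2 makes this precise.

## 4 Theoretical Runtime Analysis

**Assumption 1.** The set $\mathcal X$ is closed and convex, each $f_n$ is convex and $L$-smooth on $\mathbb R^d$, and $f$ has a minimizer $z^*$ on $\mathcal X$, with value $f^*$.

**Assumption 2.** We have $N\ge2$, and the latency laws have a finite tail constant $\psi$.

Assumption 1 places no restriction on how the $f_n$ differ. Assumption 2 covers bounded, gamma and shifted exponential laws, and Weibull laws of shape at least one. The means may be arbitrarily different. Below, $C$ and $c_0$ are positive constants that depend only on $\psi$, and $\kappa=L/\mu$.

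**Theorem 1.** *Suppose that Assumptions 1–2 hold.*

*(i) If $\mathcal X$ has diameter at most $2R$ and $0<\varepsilon\le LR^2$, then MS-FedBCD finds $\hat z$ with $\mathbb Ef(\hat z)-f^*\le\varepsilon$ in expected time at most*
$$
C\Big(\bar\delta\sqrt{\frac{LR^2}\varepsilon}+m\log N\,\log\frac{2LR^2}\varepsilon\Big).
$$

*(ii) If $f$ is $\mu$-strongly convex and $0<\varepsilon\le\frac12$, it finds $\hat z$ with $\mathbb E\|\hat z-z^*\|^2\le\varepsilon\|z_{\rm init}-z^*\|^2$ in expected time at most*
$$
C\big(\bar\delta\sqrt\kappa+m\log N\big)\log\frac\kappa\varepsilon .
$$

*A job contains $O(\log(N+LR^2/\varepsilon))$ points in case (i) and $O(\log(N+\kappa))$ points in case (ii).*

**Theorem 2.** *Suppose that Assumption 2 holds, and let $\mathcal X$ be the ball of radius $R$ about $z_{\rm init}=0$. Consider any randomized algorithm that outputs $\hat z\in\mathcal X$ by time $T\ge m$. For sufficiently large $d$, the following hold.*

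*(i) On some instance satisfying Assumption 1, with probability at least $1/2$,*
$$
f(\hat z)-f^*\ge c_0\,LR^2\,\delta^2/T^2 .
$$

*(ii) If $\kappa\ge2$, then on some $\mu$-strongly convex instance satisfying Assumption 1, with $z^*\ne0$ and with probability at least $1/2$,*
$$
\|\hat z-z^*\|^2\ge\frac14\exp\Big(-\frac{CT}{\delta\sqrt\kappa}\Big)\|z^*\|^2 .
$$

The proofs are in Appendices A and B. To compare the two bounds, let $T(\varepsilon)$ be the least time in which some algorithm reaches accuracy $\varepsilon$ with probability $3/5$ on every convex instance. Apply Markov's inequality to the error and the runtime in Theorem 1. For all small $\varepsilon$, the theorems then give
$$
c_0\,\delta\ \le\ \frac{T(\varepsilon)}{\sqrt{LR^2/\varepsilon}}\ \le\ C\,\bar\delta\ \le\ C\,\delta\sqrt{1+\ln N}.
$$
The same holds for strongly convex problems, with denominator $\sqrt\kappa\log(1/\varepsilon)$, once $\bar\delta\sqrt\kappa\ge m\log N$.

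**Remark 3.** A coalition of $r$ servers can hold a problem of smoothness about $Lr/N$, and progress on it requires one fresh response after another. This forces the latency $\theta_r\sqrt{r/N}$. Theorem 1 shows that, up to the stated factors, coalitions are the only obstruction.

## 5 Sync-Cloud vs. Async-Cloud

We now take identically distributed latencies of mean one. In this section, constants may depend on the common law $F$.

**Corollary 1.** *Suppose that Assumption 2 holds and $F(t)\asymp t^\zeta$ on $[0,1]$. Then:*

| lower tail | $\delta$ | $\bar\delta$ |
|---|---|---|
| $0<\zeta<1$ | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2})$ |
| $\zeta=1$ | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2}\sqrt{\log N})$ |
| $\zeta>1$ | $\Theta(N^{-1/(\zeta+1)})$ | $\Theta(N^{-1/(\zeta+1)})$ |

*Proof:* Here $\theta_r=\min\{t:rtF(t)\ge1\}\asymp r^{-1/(\zeta+1)}$. Substitute this into (3). ∎

A synchronous cloud pays the expected maximum of $N$ latencies for each accelerated iteration, and it cannot use fewer iterations [4]. For exponential latencies this cost is $\Theta(\log N)$, so at high accuracy the gain is $\Omega(\sqrt{N\log N})$. For Weibull latencies with $\zeta>1$, the gain is $\Theta\big(N^{1/(\zeta+1)}(\log N)^{1/\zeta}\big)$. The second factor is the per-round gain found in [1], and the first comes from the lower tail.

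Fast responses are essential for such gains. If all latencies are at least $t_{\min}$, then $\delta\ge\theta_N\ge t_{\min}$.

We turn to the choice of $\beta$. A *$B$-round algorithm* starts jobs with fresh latencies on all servers, collects the first $B$, cancels the others for free, and repeats. Each round lasts the $B$th order statistic $\tau_{(B)}$, as in the latency analysis of [1]. The update rule is arbitrary.

**Corollary 2.** *Let $F$ be continuous and as in Corollary 1, with $\zeta>1$. Run any $B$-round algorithm for $M\ge N$ rounds, and let $T=M\,\mathbb E\tau_{(B)}$ be its expected runtime. On some convex instance, with probability at least $1/2$,*
$$
f(\hat z)-f^*\ge c_0\,LR^2\,N^{-1/\zeta}/T^2 .
$$

Every fixed $B$ therefore has effective latency $\Omega(N^{-1/(2\zeta)})$. This is polynomially larger than the $N^{-1/(\zeta+1)}$ of MS-FedBCD, which cancels nothing. For $\zeta=2$, the two values are $N^{-1/4}$ and $N^{-1/3}$.

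## 6 Conclusion

For convex personalized learning with light-tailed random latencies, the optimal runtime is set by how quickly coalitions of servers produce fresh responses. An asynchronous cloud can gain a polynomial factor even when the users' data are unrelated.

A factor $\sqrt{\log N}$ remains between our bounds in some cases, including the exponential law. We have also assumed exact device updates and known latency laws. Heavy tails and general protocols with cancellation are not covered.

## Appendix A: Proof of Theorem 1

We analyze one stage, conditionally on $z_0$. Write $v^j_k=(M_jz)_k$, and let $N_c$ be the number of servers of class $c$. For $c=c(n)$ and $c\le j\le J$, put
$$
D_{n,j,k}=f_n(y_k^{c,j})-f_n(y_k^{c,c})-\langle\nabla f_n(y_k^{c,c}),\,y_k^{c,j}-y_k^{c,c}\rangle .
$$
Convexity and smoothness give
$$
\|\nabla f_n(y^{c,j}_k)-\nabla f_n(y^{c,c}_k)\|^2\le2LD_{n,j,k}.\tag{8}
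$$
By induction, $z_k$ and $u_k^c$ lie in $\mathcal X$ and are $\mathcal G_k$-measurable.

### A.1 Preliminary Facts

**Fact 1.**

*(i) We have $m\le\theta_1\le2m$, $\ \theta_N\le\bar\delta\le\theta_1\le\sqrt N\bar\delta$, and $8\theta_1/\bar\delta\le\ell_{j_*}<16\theta_1/\bar\delta$.*

*(ii) Every server has $c(n)<j_*$, and $N_c\le r_{c-1}$.*

*(iii) We have $S=O(\psi^2)$.*

*Proof:* (i) Note that $\nu_n(t)\le t/m_n$, while $\nu_n(2m_n)\ge1$ by Markov's inequality. The other bounds follow from the definitions.

(ii) For $j<j_*$, every coalition of $r_j$ servers has $\sum\nu_n(t_j)\ge1$. Hence fewer than $r_j$ servers are slow at level $j$. A server of class $c\ge1$ is slow at level $c-1$, so $N_c\le r_{c-1}$. This also holds for $c=0$. Finally, $r_{j_*-1}=1$, so no server is slow at level $j_*-1$.

(iii) We have $S\le16+64\sum_{j\ge0}t_j^2r_j/(N\bar\delta^2)$. For $j<j_*$, $r_j=1+\#\{r:\theta_r>t_j\}$. Summing geometric series gives
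$$
\sum_{j<j_*}t_j^2r_j\le\frac{16}3\theta_1^2+\frac43\sum_r\theta_r^2 .
$$
The remaining levels contribute at most $16\theta_1^2\sum_{i\ge0}4^ie^{-(2^i-1)/(60\psi)}=O(\psi^2\theta_1^2)$. Now use $N\bar\delta^2=\sum_r\theta_r^2$. ∎

Put $H=K/3$. Since $\ell_0=w_0=4$, the momentum weights satisfy
$$
h_j^c\ge\lambda w_j\quad(j>c),\qquad h^c\ge\frac{8\lambda}{\ell_c},\qquad\sum_{j>c}2\ell_jh^c_j=2\lambda S=H.\tag{9}
$$

**Fact 2.** *Let $v$ be a scalar or vector sequence with $v_k=v_0$ for $k\le0$. Then, for $j\le J$,*
$$
\sum_{k=1}^K(M_jv)_k=2\ell_jv_0+\sum_{k=1}^{K-2\ell_j}v_k.\tag{10}
$$
*For each class $c$ there are numbers $\sigma_k\ge1$, independent of $v$, such that $\sum_k\sigma_k=K+H$ and*
$$
\sum_{k=1}^K\Big[(1+h^c)v_k-\sum_{j>c}h^c_j(M_jv)_k\Big]=\sum_{k=1}^K\sigma_kv_k-Hv_0.\tag{11}
$$

*Proof:* The sum of $M_jv$ over a block of length $\ell_j$ equals the sum of $v$ over the block two places earlier. This gives (10). By (9), identity (11) follows with $\sigma_k=1+\sum_{j>c}h_j^c\,\mathbf 1\{k>K-2\ell_j\}$. Taking $v\equiv1$ evaluates $\sum_k\sigma_k$. ∎

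### A.2 One-Step Progress of a Server

The next lemma is deterministic. Because $H$ is the same for all classes, it bounds every $f_n$ at the same output $\hat z$.

**Lemma 1.** *For every server $n$, with $c=c(n)$,*
$$
\begin{aligned}
(K+H)\big(f_n(\hat z)-f_n(z^*)\big)\le{}&H\big(f_n(z_0)-f_n(z^*)\big)+\sum_{k=1}^K\langle\nabla f_n(y_k^{c,c}),z_k-z^*\rangle\\
&+\sum_{k=1}^K\Big[\frac{L\ell_c}{16\lambda}\|z_k-v^c_k\|^2-\lambda\sum_{j>c}w_jD_{n,j,k}\Big].
\end{aligned}
$$

*Proof:* Write $y=y_k^{c,c}$ and $h=h^c$. By (4) and (7),
$$
(1+h)(u^c_k-y)=z_k-v_k^c=(z_k-y)+\sum_{j>c}h^c_j(y_k^{c,j}-y).
$$
Smoothness at $y$ therefore gives
$$
(1+h)f_n(u_k^c)\le f_n(y)+\langle\nabla f_n(y),z_k-y\rangle+\sum_{j>c}h_j^c\big(f_n(y_k^{c,j})-D_{n,j,k}\big)+\frac{L\|z_k-v_k^c\|^2}{2(1+h)}.
$$
By convexity, the first two terms on the right sum to at most $f_n(z^*)+\langle\nabla f_n(y),z_k-z^*\rangle$. Also $f_n(y_k^{c,j})\le(M_jf_n(u^c))_k$.

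Move these averages to the left, sum over $k$, and use (9) on the right. By (11), the left side becomes $\sum_k\sigma_kf_n(u_k^c)-Hf_n(z_0)$.

Applying (11) to $u^c$ itself and using (7), we get
$$
\sum_k\sigma_ku^c_k=Hz_0+\sum_kz_k=(K+H)\hat z.
$$
Jensen's inequality then gives $\sum_k\sigma_kf_n(u_k^c)\ge(K+H)f_n(\hat z)$. ∎

### A.3 Proof of Theorem 1

We need two probabilistic lemmas, proved in Sections A.4 and A.5.

**Lemma 2.** *For every server $n$ and all $0<s<k$, almost surely,*
$$
\Pr\big(\chi_n(s,k)=1\mid\mathcal G_{k-1}\big)\ge\frac{F_n\big(\lfloor(k-s)/4\rfloor\,\bar\delta\big)}{120\,b_n}.
$$

**Lemma 3.** *The error $e_k=\frac1N\sum_n\big(G_{n,k}-\nabla f_n(y_k^{c(n),c(n)})\big)$ satisfies $\mathbb E[e_k\mid\mathcal G_{k-1}]=0$ and*
$$
\mathbb E\|e_k\|^2\le\frac{1440\,\psi L}N\sum_n\sum_{j>c(n)}w_j\,\mathbb ED_{n,j,k}.
$$

**Progress of a stage.** Optimality in (6) gives
$$
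\Big\langle\frac1N\sum_nG_{n,k},z_k-z^*\Big\rangle\le\frac\alpha2\sum_{j=0}^Jw_j\big(\|v_k^j-z^*\|^2-\|z_k-z^*\|^2-\|z_k-v_k^j\|^2\big).\tag{12}
$$
By Jensen's inequality and (10), the first two terms in the parentheses contribute at most $\alpha S\|z_0-z^*\|^2$ after summation over $k$ and $j$.

The point $v_k^0$ is $\mathcal G_{k-1}$-measurable. Lemma 3, Young's inequality and $\alpha w_0=1440\psi L/\lambda$ give
$$
-\mathbb E\langle e_k,z_k-z^*\rangle=\mathbb E\langle e_k,v_k^0-z_k\rangle\le\frac\lambda N\sum_n\sum_{j>c(n)}w_j\mathbb ED_{n,j,k}+\frac{\alpha w_0}4\mathbb E\|z_k-v_k^0\|^2.\tag{13}
$$
By Fact 1(ii),
$$
\frac{N_c}N\cdot\frac{L\ell_c}{16\lambda}\le\frac{Lw_c}{16\lambda}\le\frac{\alpha w_c}4.\tag{14}
$$
Average Lemma 1 over $n$, take expectations, and insert (12)–(14). The terms $D_{n,j,k}$ cancel, and the negative terms of (12) absorb all terms $\|z_k-v_k^j\|^2$. What remains is
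$$
(K+H)\big(\mathbb Ef(\hat z)-f^*\big)\le H\big(f(z_0)-f^*\big)+\alpha S\|z_0-z^*\|^2.
$$
Substituting $H$ and $\alpha$, we obtain
$$
\mathbb Ef(\hat z)-f^*\le\frac14\big(f(z_0)-f^*\big)+\frac{C_1L\|z_0-z^*\|^2}{K^2}.\tag{15}
$$
Here $C_1$ is an upper bound on $1620\psi S^2$. By Fact 1(iii), it can be chosen to depend only on $\psi$.

**Duration of a stage.** We have $\Pr(\tau>t)\le2e^{-t/(\psi m_n)}$, so a synchronous round takes expected time $O(\psi m\log N)$. The slots take time $K\bar\delta$. The probability that server $n$ is still busy a time $t$ after the last slot is at most
$$
\frac1{30b_n}\sum_{i\ge1}2e^{-(t+i\bar\delta)/(\psi m_n)}\le e^{-t/(\psi m_n)}.
$$
A stage therefore takes expected time $K\bar\delta+O(\psi m\log N)$. By Fact 1(i), every power of two $K\ge32\theta_1/\bar\delta$ is an admissible stage length. This restriction costs $O(m)$ time per stage.

**Restarts.** After the initial projected gradient step, the gap is at most $\frac L2\|z_{\rm init}-z^*\|^2$.

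For (i), put $\varepsilon_i=2^{1-i}LR^2$. In stage $i$, use the least admissible $K$ with $K^2\ge8C_1LR^2/\varepsilon_i$. By (15) and induction, the expected gap after stage $i$ is at most $\varepsilon_i$. Summing the durations of $\lceil\log_2(2LR^2/\varepsilon)\rceil$ stages proves (i).

For (ii), use the least admissible $K$ with $K^2\ge8C_1\kappa$. Since $\frac\mu2\|z-z^*\|^2\le f(z)-f^*$ on $\mathcal X$, each stage halves the expected gap. Hence $\lceil\log_2(\kappa/\varepsilon)\rceil$ stages suffice.

Finally, a job has at most $2(J+1)=O(\log K)$ points, and $\theta_1/\bar\delta\le\sqrt N$. ∎

### A.4 Proof of Lemma 2

The servers' activity processes are independent, so we may condition on the record of server $n$ alone. We let its process run forever, which does not affect the stage. Write $b=b_n$, $\pi=1/(30b)$, $\hat\tau=\lceil\tau/\bar\delta\rceil$ and $p(a)=\Pr(\hat\tau=a)$.

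The ratio $\hat\tau/b$ is at most a fixed convex combination of $\tau/(\psi m_n)$ and $1$. Hence
$$
\mathbb Ee^{\hat\tau/b}\le3,\qquad\Pr(\hat\tau\le2b)\ge1-3e^{-2}>\tfrac12.\tag{16}
$$

The process tiles the times $0,1,2,\dots$ with independent tiles. A tile is one idle slot with probability $1-\pi$, and a job of length $a$ with probability $\pi p(a)$. Replacing $a$ idle slots at a given position by one job of length $a$, and keeping all other tiles, therefore multiplies probabilities by
$$
\pi p(a)(1-\pi)^{-a}.\tag{17}
$$

Fix a possible record $\Gamma$ of the jobs released by time $k-1$. If it contains a job started at time $s$ or later, the conditional probability is one. Suppose that it does not. Put
$$
a_0=\lfloor\min\{(k-s)/4,\,2b\}\rfloor,\qquad W=\{k-2a_0,\dots,k-1\}.
$$
We may assume $a_0\ge1$, since otherwise the claimed bound is zero. Each job $(s',a')$ in $\Gamma$ has $s'<s$ and $s'+2a'<k$. Thus $s'+a'<(s+k)/2\le k-2a_0$, and no released job meets $W$.

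Let $E$ be the event that all slots of $W$ are idle. Deleting a job that meets $W$ does not change $\Gamma$. By (17), any given such job of length $a$ is present with conditional probability at most $\pi p(a)(1-\pi)^{-a}$. It has at most $2a_0+a$ possible positions. Using $(1-\pi)^{-a}\le e^{a/(2b)}$, $a\le be^{a/(2b)}$ and (16), we get
$$
\Pr(E^c\mid\Gamma)\le\pi\,\mathbb E\big[(2a_0+\hat\tau)e^{\hat\tau/(2b)}\big]\le5\pi b\,\mathbb Ee^{\hat\tau/b}\le\tfrac12 .
$$

On $E$, insert the job $(k-2a,a)$ for some $a\le a_0$. It lies inside $W$, starts after $s$, and is released exactly at time $k$. It therefore leaves $\Gamma$ unchanged and makes $\chi_n(s,k)=1$. Different values of $a$ produce disjoint events. By (17) and (16),
$$
\Pr(\chi_n(s,k)=1\mid\Gamma)\ge\frac\pi2\Pr(\hat\tau\le a_0)\ge\frac\pi4\Pr\Big(\hat\tau\le\frac{k-s}4\Big).
$$
This is the claimed bound. ∎

### A.5 Proof of Lemma 3

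Fix $n$ and $k$, and drop them from the notation. Put $c=c(n)$ and $\Delta_j=\nabla f_n(y^{c,j})-\nabla f_n(y^{c,j+1})$. Since $y^{c,J}=z_0$,
$$
G_n-\nabla f_n(y^{c,c})=\sum_{j=c}^{J-1}X_j,\qquad X_j=(\chi_j/q_j-1)\Delta_j .
$$
The bounds below show that $q_j>0$. Each $\Delta_j$ is $\mathcal G_{k-1}$-measurable, so each $X_j$ has conditional mean zero.

**Levels $c\le j<j_*$.** Lemma 2 gives $q_j\ge F_n(t_j)/(120b_n)$. If $\psi m_n\ge\bar\delta$, then $b_n\le2\psi m_n/\bar\delta$. The server is not slow at level $j$, so $1/q_j\le240\psi2^jr_j$. If $\psi m_n<\bar\delta$, then $b_n\le2$ and $F_n(t_j)\ge1-2/e>1/4$, so $1/q_j\le960$. In both cases,
$$
1/q_j\le240\psi\,\ell_jr_j .
$$
The indicators $\chi_j$ are nondecreasing in $j$. Put $o_j=1/q_j-1$ for these levels, and $o_{j_*}=0$. The conditional covariance of $\chi_i/q_i$ and $\chi_j/q_j$ is $o_{\max(i,j)}$. Summation by parts and (8) give
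$$
\mathbb E\Big[\Big\|\sum_{j=c}^{j_*-1}X_j\Big\|^2\,\Big|\,\mathcal G_{k-1}\Big]=\sum_{j=c}^{j_*-1}(o_j-o_{j+1})\Big\|\sum_{i=c}^j\Delta_i\Big\|^2\le480\psi L\sum_{j=c}^{j_*-1}\ell_jr_jD_{j+1}.\tag{18}
$$

**Levels $j\ge j_*$.** Put $p_*=1/(60\psi\ell_{j_*})$ and $s=s_j(k)$. If $s\le0$, then $X_j=0$, so assume $s>0$.

Fact 1(i) and Markov's inequality give $F_n(t_{j_*})\ge1/2$ and $b_n\le\psi\ell_{j_*}/4$. By Lemma 2,
$$
\Pr(\chi_n(s,k')=1\mid\mathcal G_{k'-1})\ge p_*\qquad\text{for all }k'\ge s+\ell_{j_*}.
$$
It follows that $1/q_j-1\le p_*^{-1}\mathbf 1\{\chi_n(s,k-1)=0\}$. Iterating over $k'$ also gives
$$
\Pr(\chi_n(s,k-1)=0\mid\mathcal G_s)\le(1-p_*)^{\ell_j-\ell_{j_*}}\le r_j .
$$
Since $\Delta_j$ is $\mathcal G_s$-measurable, $\mathbb E\|X_j\|^2\le(r_j/p_*)\,\mathbb E\|\Delta_j\|^2$. By (8), $\|\Delta_j\|^2\le4L(D_j+D_{j+1})$. The Cauchy–Schwarz inequality now gives
$$
\mathbb E\Big\|\sum_{j=j_*}^{J-1}X_j\Big\|^2\le\sum_{j=j_*}^{J-1}2^{j-j_*+1}\mathbb E\|X_j\|^2\le480\psi L\sum_{j=j_*}^{J-1}\ell_jr_j\,\mathbb E(D_j+D_{j+1}).\tag{19}
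$$

Combine (18) and (19), using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and $\ell_jr_j+\ell_{j-1}r_{j-1}\le\frac32Nw_j$. The result is
$$
\mathbb E\|G_n-\nabla f_n(y^{c,c})\|^2\le1440\psi LN\sum_{j>c}w_j\,\mathbb ED_j .
$$
Given $\mathcal G_{k-1}$, the errors of different servers are independent and centered. Summing their variances and dividing by $N^2$ proves the lemma. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 2

An *$A$-chain* is a sequence of completed jobs of servers in $A$, each of which starts no earlier than the previous one ends. The following lemma applies both to the model of Section 2 and to $B$-round algorithms.

**Lemma 4.** *Let $\mathcal X$ be the ball of radius $R$ about $0$, let $1\le|A|\le N/2$, and put $\Lambda=L|A|/(4N)$. Let $P,U\ge1$ be integers. Suppose that, with probability at least $2/3$, the latencies are such that every execution up to the output has at most $U$ jobs and no $A$-chain longer than $P$.*

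*Then, for large $d$, there is a convex instance on which, with probability at least $1/2$,*
$$
f(\hat z)-f^*\ge\frac{\Lambda R^2}{64P^2}.
$$
*For $0<\mu\le L/2$, there is also a $\mu$-strongly convex instance with $z^*\neq0$ on which, with probability at least $1/2$,*
$$
\|\hat z-z^*\|^2\ge\tfrac14e^{-4P\sqrt{\mu/\Lambda}}\,\|z^*\|^2 .
$$

### B.1 Proof of Theorem 2

Let $r$ attain the maximum in (3), and take a coalition of size $r$ that attains $\theta_r$. Let $A$ be a subset of it of size $\min\{r,\lfloor N/2\rfloor\}\ge r/3$. Put $t=\theta_r/2$. Since $t<T_A$,
$$
\sum_{n\in A}F_n(t)/m_n<1/t .
$$

Let $\tau_{n,1},\tau_{n,2},\dots$ be the successive latencies of server $n$, and put $I_n=\min\{i:\tau_{n,1}+\dots+\tau_{n,i}>T\}$. No algorithm starts more than $I_n$ jobs on this server by time $T$. Lorden's inequality [21] states that
$$
\mathbb EI_n\le T/m_n+\mathbb E\tau_{n,1}^2/m_n^2,
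$$
and Assumption 2 bounds the last term by $2\psi^2$.

An $A$-chain completed by time $T$ has at most $T/t$ jobs of latency greater than $t$. Its length is therefore at most
$$
Z=\frac Tt+\sum_{n\in A}\sum_{i\le I_n}\mathbf 1\{\tau_{n,i}\le t\}.
$$
Wald's identity and $T\ge m$ give
$$
\mathbb EZ\le\frac Tt+\sum_{n\in A}\frac{F_n(t)}{m_n}\,(T+2\psi^2m_n)\le\frac{8\psi^2T}{\theta_r}.
$$
Take $P=\lceil32\psi^2T/\theta_r\rceil$. Then $\Pr(Z>P)\le1/4$, and $P\le34\psi^2T/\theta_r$ because $\theta_r\le2m\le2T$. Choose $U$ with $\Pr(\sum_nI_n>U)\le1/12$. Lemma 4 applies, with
$$
\frac\Lambda{P^2}\ge\frac{L\delta^2}{12\,(34\psi^2)^2\,T^2}.
$$
Both claims follow. ∎

### B.2 Proof of Corollary 2

A chain contains at most one job per round. Lemma 4 therefore applies with $|A|=\lfloor N/2\rfloor$ and $P=M$.

A given server is collected in $MB/N$ rounds on average. By Markov's inequality, the lemma also applies with $|A|=1$ and $P=\lceil3MB/N\rceil\le4MB/N$.

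The better of these two choices gives an error of at least
$$
c_0\,\frac{LR^2}{T^2}\Big(\mathbb E\tau_{(B)}\cdot\max\{1,\sqrt N/B\}\Big)^2 .
$$
Since $\Pr(\tau_{(B)}\le t)\le NF(t)/B$, we have $\mathbb E\tau_{(B)}=\Omega((B/N)^{1/\zeta})$. For $\zeta>1$, the product $(B/N)^{1/\zeta}\max\{1,\sqrt N/B\}$ is smallest at $B=\sqrt N$, where it equals $N^{-1/(2\zeta)}$. ∎

### B.3 Proof of Lemma 4

**The instance.** Draw a uniformly random orthonormal family $\mathbf e_1,\dots,\mathbf e_{4P}$ in $\mathbb R^d$. Put $\xi_l(z)=\langle\mathbf e_l,z\rangle$ and $\xi_0=R/\sqrt{4P}$. For a small $\eta>0$, let $\phi(t)=\frac12(|t|-\eta)_+^2$. *Link* $l$ is the function $\frac L4\phi(\xi_{l-1}-\xi_l)$, for $1\le l\le4P$.

Every server in $A$ holds the sum of the odd links. Every server in a disjoint set of the same size holds the sum of the even links. All $N$ servers also hold $\frac\mu2\|z\|^2$, with $\mu=0$ in the convex case. Links of equal parity act on orthogonal directions, so each $f_n$ is convex and $L$-smooth. Moreover,
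$$
f(z)=\Lambda\sum_{l=1}^{4P}\phi(\xi_{l-1}-\xi_l)+\frac\mu2\|z\|^2 .
$$

**What the algorithm can learn.** Fix the algorithm's random seed and latencies that satisfy the hypothesis. Let *execution $i$* be the execution on the instance with all links above $i$ removed. It depends only on $\mathbf e_1,\dots,\mathbf e_i$.

Let $E$ be the event that, for every $i$, all queries and the output of execution $i$ satisfy $|\xi_l|\le\eta/2$ for all $l>i$. Conditionally on $\mathbf e_1,\dots,\mathbf e_i$, each such coordinate has second moment at most $R^2/(d-4P)$. The number of conditions is bounded independently of $d$. By Chebyshev's inequality, $\Pr(E)\ge3/4$ for large $d$.

Consider a job in the true execution, and let $p$ be the length of the longest $A$-chain completed when it starts. Give the job *rank* $2p+1$ if its server is in $A$, and rank $2p$ otherwise. We claim that, on $E$, every query of a job of rank $i$ has $|\xi_l|\le\eta/2$ for all $l>i$.

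At such a query, all links $l\ge i+2$ vanish together with their gradients. By parity, the job's server does not hold link $i+1$. The answer is therefore unchanged if the links above any $i'\ge i$ are removed.

We prove the claim by induction on starting times. Every job completed when a job of rank $i$ starts has rank at most $i$. By the induction hypothesis and the preceding paragraph, the coordinator's view up to that time is the same as in execution $i$. The job's first query is thus a query of execution $i$. It satisfies the claim by $E$, and it receives the same answer as in execution $i$. The same argument applies to the job's later queries in turn.

All completed jobs have rank at most $2P$, so the output is that of execution $2P$. With probability at least $\frac23\cdot\frac34=\frac12$, we therefore have
$$
|\xi_l(\hat z)|\le\eta/2\qquad\text{for all }l>2P.\tag{20}
$$
By averaging, the same probability bound holds for some fixed orthonormal family.

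**Convex case.** The point $\xi_0\sum_l\mathbf e_l$ lies in $\mathcal X$ and has value $f^*=0$. By Jensen's inequality and (20), for small $\eta$,
$$
f(\hat z)\ge4P\Lambda\,\phi\Big(\frac{\xi_0-\eta/2}{4P}\Big).
$$
The right side tends to $\Lambda R^2/(32P^2)$ as $\eta\to0$. Choose $\eta$ so that it is at least half of this limit.

**Strongly convex case.** Define $\omega>0$ by $2\cosh\omega-2=\mu/\Lambda$, so that $\omega\le\sqrt{\mu/\Lambda}$. For $\eta=0$, the optimality equations show that the minimizer lies in the span of the $\mathbf e_l$ and has coordinates
$$
\xi_l^*=\xi_0\,\frac{\cosh(\omega(4P+\frac12-l))}{\cosh(\omega(4P+\frac12))}.
$$
This point lies in $\mathcal X$, and $\xi^*_{l+1}\ge e^{-\omega}\xi^*_l$. Hence
$$
\sum_{l>2P}(\xi_l^*)^2\ge\tfrac12e^{-4P\omega}\|z^*\|^2 .
$$
By strong convexity, the coordinates of the minimizer are continuous in $\eta$. They do not depend on $d$ or on the orthonormal family. For small enough $\eta$, (20) therefore gives $\|\hat z-z^*\|^2\ge\frac14e^{-4P\omega}\|z^*\|^2$.

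In both cases $\eta$ is chosen first, and $d$ afterwards. ∎
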